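\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}[lemma]{Corollary}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\hTheta}{\widehat\Theta}
\newcommand{\hDelta}{\widehat\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}
\newcommand{\nucnorm}[1]{\|#1\|_{\rm nuc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Preferences from Ordinal Data:\\ A Short Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender often has to infer a low-rank matrix of preferences from one short
ranked list per user. Oh, Thekumparampil and Xu gave a nearly optimal error bound for
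nuclear norm regularized maximum likelihood in this problem, under the multinomial
logit model. The main obstacle is the dependence among the positions of a list. We
give a short proof of their theorem. The excess loss is at least the conditional
expectation, given the lists, of a least-squares loss whose linear and quadratic parts
are both sums of independent terms. Jensen's inequality then removes the dependence,
and a single tail bound finishes the proof. The argument needs no upper limit on the
length of the lists and improves the dependence on the dynamic range. It also yields
the upper bound for bundled choices.
\end{abstract}

\section{Introduction}

Online platforms usually observe which items people prefer, and seldom by how much.
To extrapolate from such data, one posits a low-rank matrix of utilities and a
MultiNomial Logit (MNL) model for the noise. Oh, Thekumparampil and Xu \cite{OTX15}
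analyzed nuclear norm regularized maximum likelihood in two settings:
\begin{itemize}
\item {\em Collaborative ranking.} Every user orders $k$ random items, and the goal is
to recover the utility of every item to every user.
\item {\em Bundled choice modeling.} Every customer buys one pair of products from a
random assortment, and the goal is to recover the utility of every pair.
\end{itemize}
Their main theorem, \cite[Theorem 1]{OTX15}, bounds the error in the first setting.
Its proof estimates the gradient of the loss and, separately, establishes restricted
strong convexity. The second step schedules all triples of positions into the rounds of
a tournament, symmetrizes round by round, applies the bounded differences inequality,
and peels over infinitely many scales.

\medskip\noindent{\bf Contribution.}
We prove that theorem, with its constants and its failure probability, by a shorter
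route. A ranked list records the order in which independent exponential clocks ring.
Given the lists, the gradient is the conditional mean of a sum with one term per clock.
The curvature is at least the conditional mean of a sum with one term per block of
three clocks. The deviation we must control is a convex function of these two sums, so
one use of Jensen's inequality disposes of the rankings. No tournament, bounded
differences inequality or peeling is needed, and we never compute a moment of the
actual gradient. We still use symmetrization and contraction, and prove the forms we
need. Beyond elementary facts, the only result quoted without proof is the trace
inequality \eqref{eq:tropp} for independent random matrices.

The proof gives slightly more than was claimed in \cite{OTX15}; see
Section~\ref{sec:kwise}. Two of its three lemmas apply unchanged to bundled choices.
We do not revisit the information-theoretic lower bounds of \cite{OTX15}.

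\medskip\noindent{\bf Related work.}
The closest works are \cite{OTX15} and its extended version \cite{NOTX18}. Both follow
the restricted strong convexity approach of \cite{NW12}, as do the analyses of pairwise
comparisons in \cite{LN14} and of single choices in \cite{KU16}. We keep from
\cite{OTX15} the lower bound on the Hessian by a sum over triples, which builds on
\cite{HOX14}. Latent utilities also appear in \cite{OTX15}, where they serve to analyze
the Hessian and, as exponential clocks, to prove the lower bound. Exponential latent
variables are used for computation in \cite{CD12}.

Our other ingredients are classical, and only their combination here is ours. That an
observed score is the conditional mean of a complete-data score is Fisher's identity
(see \cite{Lou82}). Replacing a $U$-statistic by disjoint blocks is due to Hoeffding
\cite{Hoe63}, and was applied to suprema in ranking problems in \cite{CLV08}. Using
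convexity of the loss in place of peeling is an argument of van de Geer \cite{vdG08};
see \cite{EvdG18} for the nuclear norm. The contraction principle is due to Ledoux and
Talagrand \cite{LT91}, the matrix Laplace transform bound follows \cite{Tro12}, and the
splitting of the nuclear norm comes from \cite{RFP10,NW12}.

Section~\ref{sec:model} sets up the model and the estimator. Sections~\ref{sec:kwise}
and~\ref{sec:bundle} state the guarantees. Appendix~\ref{sec:proof} contains the whole
proof for rankings, and Appendix~\ref{sec:bundle_proof} treats bundles.

\medskip\noindent{\bf Notations.}
The Frobenius, nuclear and spectral norms are $\fnorm{A}$, $\nucnorm{A}$ and $\|A\|_2$,
and $\|A\|_\infty$ is the largest absolute entry. We write $\ip AB=\tr(A^TB)$, $e_j$ for
a standard basis vector, $\preceq$ for the semidefinite order, and $[n]=\{1,\dots,n\}$.
The unknown matrix $\Theta^*$ is $d_1\times d_2$, with singular values
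$\sigma_1\ge\sigma_2\ge\cdots$, and
\[
 t_r\equiv\sum_{j>r}\sigma_j\qquad\text{for } r\in[\min\{d_1,d_2\}].
\]
We set $d=(d_1+d_2)/2$ and assume $d\ge3/2$, since the guarantees are vacuous for $d=1$.

\section{Model and Algorithm}
\label{sec:model}

\subsection{MultiNomial Logit (MNL) model as a race of clocks}

Row $i$ of $\Theta^*$ holds the utilities of user $i$ for the $d_2$ items. The user is
shown items $j_{i,1},\dots,j_{i,k}$, drawn independently and uniformly from $[d_2]$.
Repeated items count as distinct alternatives with equal utilities. Independently of the
other users, she orders the $k$ alternatives by a permutation $\pi_i$, best first,
with law
\begin{equation}\label{eq:mnl}
 P_\theta(\pi)=\prod_{\ell=1}^k
 \frac{e^{\theta_{\pi(\ell)}}}{\sum_{\ell'\ge\ell}e^{\theta_{\pi(\ell')}}},
 \qquad\text{at }\theta_a=\Theta^*_{i,j_{i,a}} .
\end{equation}
The data $\cD$ consist of the ranked items $v_{i,\ell}=j_{i,\pi_i(\ell)}$ for
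$i\in[d_1]$ and $\ell\in[k]$.

For every $\theta\in\reals^k$, integrating out the variables from the largest to the
smallest shows that
\begin{equation}\label{eq:race}
 P_\theta(\pi)=\int_{0<\tau_{\pi(1)}<\dots<\tau_{\pi(k)}}
 \ \prod_{a=1}^k\exp\big(\theta_a-e^{\theta_a}\tau_a\big)\,d\tau .
\end{equation}
We may therefore generate the data as follows. Take i.i.d.\ standard exponential
variables $\eta_{i,a}$, independent of the items, and let $\pi_i$ sort the
{\em clocks} $\tau_{i,a}=\eta_{i,a}\exp(-\Theta^*_{i,j_{i,a}})$ in increasing order.
For each user, the $k$ pairs $(j_{i,a},\tau_{i,a})$ are i.i.d.

\subsection{Nuclear norm minimization}

Adding a constant to a row of $\Theta^*$ does not affect \eqref{eq:mnl}, so we take all
rows to sum to zero. Let $\alpha=\max_{i,j,j'}|\Theta^*_{ij}-\Theta^*_{ij'}|$ be the
dynamic range. Then $\Theta^*$ lies in the convex set
\[
 \Omega=\Big\{\Theta\in\reals^{d_1\times d_2}:\ \|\Theta\|_\infty\le\alpha,\
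 \textstyle\sum_j\Theta_{ij}=0\text{ for all }i\Big\}.
\]
The estimator of \cite{OTX15} is any
\begin{equation}\label{eq:opt}
 \hTheta\in\arg\min_{\Theta\in\Omega}\ \cL(\Theta)+\lambda\nucnorm{\Theta},
\end{equation}
where $\cL$ is the normalized negative log likelihood, the convex function
\begin{equation}\label{eq:loss}
 \cL(\Theta)=\frac1{kd_1}\sum_{i=1}^{d_1}\sum_{\ell=1}^k
 \Big(\log\sum_{\ell'\ge\ell}e^{\Theta_{i,v_{i,\ell'}}}-\Theta_{i,v_{i,\ell}}\Big).
\end{equation}

\section{Collaborative ranking from $k$-wise comparisons}
\label{sec:kwise}

\subsection{Performance guarantee}

Define
\[
 \nu\equiv\max\{k,\ kd_1/d_2,\ 16\log d\},\qquad
 \lambda_*\equiv\frac{8\sqrt{\nu\log d}}{kd_1}.
\]

\begin{thm}\label{thm:kwise}
Let $k\ge4$ and $\bar\lambda\ge\lambda_*$. With probability at least $1-2d^{-3}$, for all
$\lambda\in[\lambda_*,\bar\lambda]$ and all $r\in[\min\{d_1,d_2\}]$, every solution of
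\eqref{eq:opt} satisfies
\[
 \frac1{d_1d_2}\fnorm{\hTheta-\Theta^*}^2\ \le\
 192\,e^{3\alpha}\,\bar\lambda\,\Big(\sqrt{r/2}\,\fnorm{\hTheta-\Theta^*}+t_r\Big).
\]
\end{thm}

Appendix~\ref{sec:proof} gives the proof. The main theorem of \cite{OTX15} is a special
case.

\begin{coro}[{\bf Theorem 1 of \cite{OTX15}}]\label{cor:otx}
Let
\[
 \lambda_0=e^{2\alpha}\sqrt{\frac{d_1\log d+d_2(\log d)^2}{k\,d_1^2\,d_2}} .
\]
Suppose that $24\le k\le\min\{d_1^2,(d_1^2+d_2^2)/(2d_1)\}\log d$ and
$\lambda\in[32\lambda_0,c_0\lambda_0]$ for some $c_0\ge32$. With probability at least
$1-2d^{-3}$, for all $r\in[\min\{d_1,d_2\}]$,
\[
 \frac1{d_1d_2}\fnorm{\hTheta-\Theta^*}^2\le
 288\sqrt2\,e^{4\alpha}c_0\lambda_0\sqrt r\,\fnorm{\hTheta-\Theta^*}
 +288\,e^{4\alpha}c_0\lambda_0\,t_r .
\]
\end{coro}

Indeed, $k\ge4$ and $\log d\ge1/4$ give $\nu\le4k(d_1/d_2+\log d)$, that is,
$\lambda_*\le16e^{-2\alpha}\lambda_0$. So Theorem~\ref{thm:kwise} applies with
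$\bar\lambda=c_0\lambda_0$. The upper limit on $k$ plays no role. Taking
$\bar\lambda=\lambda_*$ instead gives a better rate.

\begin{coro}[{\bf Exact low-rank matrices}]\label{cor:exact}
If $\Theta^*$ has rank at most $r$, $k\ge16\log d$ and $\lambda=\lambda_*$, then with
probability at least $1-2d^{-3}$,
\[
 \frac1{\sqrt{d_1d_2}}\fnorm{\hTheta-\Theta^*}\le
 1100\,e^{3\alpha}\sqrt{\frac{r\max\{d_1,d_2\}\log d}{k\,d_1}} .
\]
\end{coro}

Compared with \cite[Corollary 3.1]{OTX15}, the factor $e^{6\alpha}$ has become
$e^{3\alpha}$, the term $d_2(\log d)^2$ has become $d_2\log d$, and the regularization
parameter no longer depends on $\alpha$. These gains come from replacing the gradient by
a sum of single-entry matrices whose law does not involve $\Theta^*$. The same step takes
care of repeated items. By contrast, the proof of \cite[Lemma A.2]{OTX15} bounds the
length of $\sum_\ell e_{v_{i,\ell}}$ by $\sqrt k$, which requires distinct items.

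\section{Choice modeling for bundled purchases}
\label{sec:bundle}

Now rows and columns index two categories of products. Each of $n$ independent customers
is shown a list $S_i$ of $k_1$ rows and a list $T_i$ of $k_2$ columns, all drawn
independently and uniformly. She picks one of the $k_1k_2$ cells of $S_i\times T_i$, with
probability proportional to the exponential of its entry in $\Theta^*$, and we record the
pair $(u_i,v_i)$ in that cell. The entries of $\Theta^*$ sum to zero, and $\alpha$ is
the largest difference between two of them. The estimator is \eqref{eq:opt} with
\[
 \Omega=\Big\{\Theta:\|\Theta\|_\infty\le\alpha,\ \sum_{j,j'}\Theta_{jj'}=0\Big\},\qquad
 \cL(\Theta)=\frac1n\sum_{i=1}^n
 \Big(\log\sum_{j\in S_i,\,j'\in T_i}e^{\Theta_{jj'}}-\Theta_{u_i,v_i}\Big).
\]

\subsection{Performance guarantee}

Let $d_{\min}=\min\{d_1,d_2\}$ and $\lambda_1=e^\alpha\sqrt{(\log d)/(n\,d_{\min})}$.

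\begin{thm}\label{thm:bundle}
Let $k_1,k_2\ge2$, $n\ge16\,d_{\min}\log d$ and $c_1\ge8$. With probability at least
$1-2d^{-3}$, for all $\lambda\in[8\lambda_1,c_1\lambda_1]$ and all $r\in[d_{\min}]$,
\[
 \frac1{d_1d_2}\fnorm{\hTheta-\Theta^*}^2\ \le\
 48\,e^{2\alpha}c_1\lambda_1\Big(\sqrt{r/2}\,\fnorm{\hTheta-\Theta^*}+t_r\Big).
\]
\end{thm}

Appendix~\ref{sec:bundle_proof} gives the proof. This implies \cite[Theorem 3]{OTX15}
whenever $k_1,k_2\ge2$. That condition is not stated there, but the model is not
identifiable without it. If $k_1=1$, for example, all matrices with constant rows
generate the same data.

\section{Discussion}

Two questions are left open. $(a)$ The bound of Corollary~\ref{cor:exact} still exceeds
the lower bound of \cite{OTX15} by $\sqrt{\log d}$ and by a function of $\alpha$. Our
logarithm comes only from the matrix estimate \eqref{eq:mgf}, so the methods of
\cite{LW24} may remove it. $(b)$ We use sampling with replacement to make the clocks
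independent. It would be useful to have an equally short proof for lists of distinct
items.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:kwise}}
\label{sec:proof}

We compare the loss with a random quadratic function
\begin{equation}\label{eq:M}
 M(\Delta)=\sum_a\ip{Z_a}{\Delta}+\kappa\sum_s\ip{X_s}{\Delta}^2,
 \qquad\Delta\in\Omega-\Theta^*,
\end{equation}
where $\kappa>0$ and the sums are finite. For $\beta>0$, call $M$
{\em $(\nu,\beta)$-regular} if the following hold.
\begin{itemize}
\item[(i)] The $Z_a$ are independent and centered. Each one either has
$\|Z_a\|_2\le2$, or equals $(\eta-1)Y$ with $\|Y\|_2\le1$ and $\eta$ a standard
exponential variable independent of $Y$.
\item[(ii)] The $X_s$ are independent, $\|X_s\|_2\le1$, and
$4\kappa|\ip{X_s}{\Delta}|\le\beta$ on $\Omega-\Theta^*$.
\item[(iii)] Each of $\sum_a\E Z_aZ_a^T$, $\sum_a\E Z_a^TZ_a$, $\sum_s\E X_sX_s^T$ and
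$\sum_s\E X_s^TX_s$ is $\preceq\nu I$.
\end{itemize}
The two families may depend on each other. The data take finitely many values, so
conditioning on $\cD$ is elementary. Let
$K_\rho=\{\Delta\in\Omega-\Theta^*:\nucnorm\Delta\le\rho\}$.

There are three lemmas, and only the first involves rankings.

\begin{lemma}[{\bf Reduction to independent terms}]\label{lem:reduce}
Let $N=kd_1$ and $\gamma=e^{-3\alpha}/(16d_1d_2)$. There is a $(\nu,\frac12)$-regular $M$
such that, for all $\Delta\in\Omega-\Theta^*$,
\begin{equation}\label{eq:reduce}
 N\big(\cL(\Theta^*+\Delta)-\cL(\Theta^*)\big)\ge\E[M(\Delta)\mid\cD]
 \qquad\text{and}\qquad \E M(\Delta)\ge N\gamma\fnorm\Delta^2 .
\end{equation}
\end{lemma}

\begin{lemma}[{\bf Tail bound}]\label{lem:tail}
Let $M$ be $(\nu,\beta)$-regular with $\nu\ge16\log d$, and fix $\rho>0$. With
probability at least $1-2d^{-3}$,
\[
 \E[M(\Delta)\mid\cD]\ \ge\ \E M(\Delta)-4(1+\beta)\rho\sqrt{\nu\log d}
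 \qquad\text{for all }\Delta\in K_\rho .
\]
\end{lemma}

The last lemma is deterministic. It shows that a single radius $\rho$ is enough.

\begin{lemma}[{\bf Localization}]\label{lem:local}
Let $\lambda,\gamma>0$, $B\ge12\lambda/\gamma$ and $\rho=\min_r(5rB+10t_r)$. Suppose that
\begin{equation}\label{eq:growth}
 \cL(\Theta^*+\Delta)-\cL(\Theta^*)\ge\gamma\fnorm\Delta^2-\tfrac45\lambda\rho
 \qquad\text{for all }\Delta\in K_\rho .
\end{equation}
Then $\hDelta=\hTheta-\Theta^*$ satisfies
$\fnorm\hDelta^2\le B\big(\sqrt{r/2}\,\fnorm\hDelta+t_r\big)$ for every $r$.
\end{lemma}

To prove the theorem, take $B=12\bar\lambda/\gamma=192e^{3\alpha}d_1d_2\bar\lambda$ and
the corresponding $\rho$, which is not random. With $\beta=1/2$ we have
$4(1+\beta)\sqrt{\nu\log d}\le\frac45N\lambda_*$. By Lemmas~\ref{lem:reduce}
and~\ref{lem:tail}, with probability at least $1-2d^{-3}$, \eqref{eq:growth} holds for
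all $\lambda\ge\lambda_*$. Lemma~\ref{lem:local} gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}

Let $m=\lfloor k/3\rfloor\ge k/5$. For a user $i$ and $s\in[m]$, consider the block of
alternatives $\{3s-2,3s-1,3s\}$. Let $y_{i,s}$ and $z_{i,s}$ be the items whose clocks
ring second and third within this block. Define $M$ by \eqref{eq:M} with
\[
 Z_{i,a}=(\eta_{i,a}-1)\,e_ie_{j_{i,a}}^T,\qquad
 X_{i,s}=\frac1{\sqrt2}\,e_i(e_{y_{i,s}}-e_{z_{i,s}})^T,\qquad
 \kappa=\frac{k\,e^{-2\alpha}}{16\,m}.
\]
Fix $\Delta\in\Omega-\Theta^*$ and write $x_{i,\ell}=\Delta_{i,v_{i,\ell}}$. Taylor's
formula applied to \eqref{eq:loss} gives
\[
 N\big(\cL(\Theta^*+\Delta)-\cL(\Theta^*)\big)
 =\ip{N\nabla\cL(\Theta^*)}{\Delta}+\frac12\sum_{i,\ell}V_{i,\ell}.
\]
Here $V_{i,\ell}$ is the variance of the numbers $(x_{i,\ell'})_{\ell'\ge\ell}$ under
probabilities proportional to $\exp(\Theta_{i,v_{i,\ell'}})$, for some intermediate
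point $\Theta\in\Omega$.

\medskip\noindent{\bf The linear term.}
Differentiating \eqref{eq:race} under the integral sign gives
\[
 -\frac{\partial}{\partial\theta_a}\log P_\theta(\pi)
 =\E_\theta\big[e^{\theta_a}\tau_a-1\mid\pi\big].
\]
User $i$ contributes $-\log P_\theta(\pi_i)$ to $N\cL(\Theta)$, with
$\theta_a=\Theta_{i,j_{i,a}}$, and at $\Theta^*$ we have
$e^{\theta_a}\tau_{i,a}=\eta_{i,a}$. By the chain rule, $N\nabla\cL(\Theta^*)$ is the
conditional mean of $\sum_{i,a}Z_{i,a}$ given all items and permutations. It is also a
function of $\cD$, so the tower property yields
\begin{equation}\label{eq:lin}
 N\nabla\cL(\Theta^*)=\E\Big[\sum_{i,a}Z_{i,a}\Bigm|\cD\Big].
\end{equation}

\noindent{\bf The quadratic term.}
The probabilities defining $V_{i,\ell}$ are at least $e^{-2\alpha}/k$. If $\mu$ denotes
the corresponding mean, then
\[
 V_{i,\ell}\ \ge\ \frac{e^{-2\alpha}}k\sum_{\ell'>\ell}(x_{i,\ell'}-\mu)^2
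 \ \ge\ \frac{e^{-2\alpha}}{k^2}\sum_{\ell',\ell'':\ \ell<\ell'<\ell''}
 (x_{i,\ell'}-x_{i,\ell''})^2,
\]
because $\sum_{a<b}(h_a-h_b)^2\le k\sum_ah_a^2$ for any list of at most $k$ reals $h_a$.
Permuting the i.i.d.\ pairs $(j_{i,a},\tau_{i,a})$ of a user does not change $\cD$. Hence
$\pi_i$ is uniform given $\cD$, and each block occupies a uniformly random triple of
positions:
\[
 \E\big[\ip{X_{i,s}}{\Delta}^2\mid\cD\big]
 =\binom k3^{-1}\sum_{\ell<\ell'<\ell''}\frac{(x_{i,\ell'}-x_{i,\ell''})^2}2 .
\]
Since $\binom k3\ge k^3/16$ for $k\ge4$, the last two displays give
\[
 \frac12\sum_{i,\ell}V_{i,\ell}\ \ge\
 \E\Big[\kappa\sum_{i,s}\ip{X_{i,s}}{\Delta}^2\Bigm|\cD\Big].
\]
Together with \eqref{eq:lin}, this is the first half of \eqref{eq:reduce}.

\medskip\noindent{\bf The mean.}
Given the items of a block, each of its three clocks rings first with probability at least
$e^{-\alpha}/3$. For independent uniform items $j,j'$ we have
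$\E(\Delta_{ij}-\Delta_{ij'})^2/2=\|\Delta^Te_i\|^2/d_2$, as the rows of $\Delta$ sum to
zero. Summing over the three possible winners gives
$\E\ip{X_{i,s}}{\Delta}^2\ge e^{-\alpha}\|\Delta^Te_i\|^2/d_2$. The $Z_{i,a}$ are
centered, so
$\E M(\Delta)\ge\kappa me^{-\alpha}\fnorm\Delta^2/d_2=N\gamma\fnorm\Delta^2$.

\medskip\noindent{\bf Regularity.}
Condition (i) holds by construction. The $X_{i,s}$ have norm at most one, and they are
independent because the blocks are disjoint. Two entries in a row of $\Delta$ differ by
at most $3\alpha$, and $\alpha e^{-2\alpha}\le1/(2e)$. Therefore
$4\kappa|\ip{X_{i,s}}{\Delta}|\le\frac54\cdot\frac3{\sqrt2}\cdot\frac1{2e}<\frac12$,
which is (ii). In (iii), the two sums for $Z$ equal $kI$ and $(kd_1/d_2)I$. Also
$X_{i,s}X_{i,s}^T\preceq e_ie_i^T$. Finally, $X_{i,s}^TX_{i,s}$ is dominated by the sum of
$\frac12(e_j-e_{j'})(e_j-e_{j'})^T$ over the three pairs in the block, and each of these
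has mean $\preceq I/d_2$. So the two sums for $X$ are at most $mI$ and $(3md_1/d_2)I$.
\qed

\subsection{Proof of Lemma \ref{lem:tail}}

Put $q=2\sqrt{(\log d)/\nu}\le1/2$, and let $\eps_s$ be i.i.d.\ uniform signs, independent
of everything else. We use two standard estimates, whose proofs are included at the end.
First, both $W=\sum_aZ_a$ and $W=\sum_s\eps_sX_s$ satisfy
\begin{equation}\label{eq:mgf}
 \E e^{q\|W\|_2}\le2d\,e^{q^2\nu}=2d^5 .
\end{equation}
Second, if $\phi:\reals\to\reals$ is $1$-Lipschitz with $\phi(0)=0$, and $x=(x_s)$ ranges
over a fixed bounded set, then
\begin{equation}\label{eq:contr}
 \E\sup_xe^{\sum_s\eps_s\phi(x_s)}\le\E\sup_xe^{\sum_s\eps_sx_s}.
\end{equation}

All suprema over $\Delta$ below are over $K_\rho$. Let
$f_s(\Delta)=\frac{q\kappa}{\beta\rho}\ip{X_s}{\Delta}^2$ and
$R=\sup_\Delta\sum_s(\E f_s-f_s)$. By the duality of the nuclear and spectral norms,
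\begin{equation}\label{eq:F}
 F\equiv\frac{q}{(1+\beta)\rho}\,\sup_\Delta\big(\E M(\Delta)-M(\Delta)\big)
 \ \le\ \frac1{1+\beta}\,q\Big\|\sum_aZ_a\Big\|_2+\frac\beta{1+\beta}\,R .
\end{equation}
Let $(f_s')$ be an independent copy of $(f_s)$. Then
\[
 \E e^R\ \le\ \E\sup_\Delta e^{\sum_s\eps_s(f'_s-f_s)}
 \ \le\ \E\sup_\Delta e^{\sum_s2\eps_sf_s}
 \ \le\ \E e^{q\|\sum_s\eps_sX_s\|_2}\ \le\ 2d^5 .
\]
The first step is Jensen's inequality and the symmetry of the independent differences
$f_s'-f_s$. The second is Cauchy--Schwarz. For the third, condition on the $X_s$ and apply
\eqref{eq:contr} with $x_s=q\ip{X_s}{\Delta}/\rho$ and $\phi(x)=\min\{x^2,b^2\}/(2b)$,
where $b=q\beta/(4\kappa\rho)$. By (ii) we have $|x_s|\le b$, so $\phi(x_s)=2f_s$.

The right side of \eqref{eq:F} is a convex combination, so $\E e^F\le2d^5$. Jensen's
inequality now passes from the independent terms to the data:
\[
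 \E\,e^{\E[F\mid\cD]}\ \le\ \E e^F\ \le\ 2d^5 .
\]
By Markov's inequality, $\E[F\mid\cD]\le8\log d$ with probability at least $1-2d^{-3}$.
On this event, every $\Delta\in K_\rho$ satisfies
\[
 \E M(\Delta)-\E[M(\Delta)\mid\cD]\le\frac{(1+\beta)\rho}q\,8\log d
 =4(1+\beta)\rho\sqrt{\nu\log d}.
\]

\noindent{\bf Proof of \eqref{eq:mgf}.}
By \cite[Lemma 3.4]{Tro12}, independent random symmetric matrices $H_a$ with finite
$\E e^{qH_a}$ satisfy
\begin{equation}\label{eq:tropp}
 \E\tr\exp\Big(q\sum_aH_a\Big)\le\tr\exp\Big(\sum_a\log\E e^{qH_a}\Big).
\end{equation}
Apply this to the $2d\times2d$ matrices
$H_a=\left(\begin{smallmatrix}0&W_a\\W_a^T&0\end{smallmatrix}\right)$, where $W_a$ are the
summands of $W$. The left side is at least $\E e^{q\|W\|_2}$. We claim that
$\E e^{qH_a}\preceq I+q^2\E H_a^2$. If $\|W_a\|_2\le2$, this follows from $\E H_a=0$ and
$e^x\le1+x+x^2$ on $[-1,1]$. If $W_a=(\eta-1)Y$, condition on $Y$, diagonalize, and use
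$\E(\eta-1)^2=1$ together with
\[
 \E e^{x(\eta-1)}=\frac{e^{-x}}{1-x}
 =1+\sum_{p\ge2}x^p\sum_{l=0}^p\frac{(-1)^l}{l!}
 \le1+\frac12\sum_{p\ge2}|x|^p\le1+x^2\qquad(|x|\le\tfrac12).
\]
Since $\log A\preceq A-I$, the claim and (iii) give
$\sum_a\log\E e^{qH_a}\preceq q^2\nu I$, and \eqref{eq:mgf} follows.

\medskip\noindent{\bf Proof of \eqref{eq:contr}.}
We replace $\phi(x_s)$ by $x_s$ for one $s$ at a time. Condition on the other signs, and
let $g(x)>0$ be the product of the other factors. Choose $c>0$ and $z\in\reals$ with
$\sup_xg(x)e^{\pm x_s}=ce^{\pm z}$ for both signs. Then $g(x)\le ce^{-|x_s-z|}$, so the
Lipschitz property gives $g(x)e^{\pm\phi(x_s)}\le ce^{\pm\phi(z)}$. Averaging over
$\eps_s$,
\[
 \E\sup_xg(x)e^{\eps_s\phi(x_s)}\le c\cosh\phi(z)\le c\cosh z
 =\E\sup_xg(x)e^{\eps_sx_s}.
\]
This proves \eqref{eq:contr} and completes the proof of the lemma. \qed

\subsection{Proof of Lemma \ref{lem:local}}

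Assume $\hDelta\ne0$, and let $\Delta=\min\{1,\rho/\nucnorm\hDelta\}\,\hDelta$. By
convexity, $\Delta\in K_\rho$ and the objective in \eqref{eq:opt} is no larger at
$\Theta^*+\Delta$ than at $\Theta^*$. Dividing \eqref{eq:growth} by $\lambda$, we get
\begin{equation}\label{eq:basic}
 \frac{12}B\fnorm\Delta^2-\frac45\rho\ \le\ \nucnorm{\Theta^*}-\nucnorm{\Theta^*+\Delta}.
\end{equation}
Take $r$ attaining the minimum in $\rho$, and let $\Theta_r$ be the singular value
decomposition of $\Theta^*$ truncated to $r$ terms. Write $\Delta=\Delta'+\Delta''$ with
$\Delta''=P_1\Delta P_2$, where $P_1$ and $P_2$ project onto the orthogonal complements of
the column and row spaces of $\Theta_r$. Then $\Delta'$ has rank at most $2r$ and is
orthogonal to $\Delta''$, so $\nucnorm{\Delta'}\le\sqrt{2r}\fnorm\Delta$. The matrices
$\Theta_r$ and $\Delta''$ have orthogonal row spaces and orthogonal column spaces, so
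their nuclear norms add. Thus
\[
 \nucnorm{\Theta^*+\Delta}\ge\nucnorm{\Theta_r}+\nucnorm{\Delta''}-t_r-\nucnorm{\Delta'}
 \ge\nucnorm{\Theta^*}+\nucnorm\Delta-2t_r-2\sqrt{2r}\fnorm\Delta .
\]
Insert this in \eqref{eq:basic}, and use
$2\sqrt{2r}\fnorm\Delta\le\frac2B\fnorm\Delta^2+rB$ and $rB+2t_r=\rho/5$. The result is
\[
 \frac{10}B\fnorm\Delta^2+\nucnorm\Delta\ \le\ \rho .
\]
In particular $\nucnorm\Delta<\rho$, which forces $\Delta=\hDelta$. Hence
$\fnorm\hDelta^2\le B\rho/10\le rB^2/2+Bt_r$, now for every $r$. This gives the claim if
$\fnorm\hDelta\ge B\sqrt{r/2}$, and otherwise the claim is trivial. \qed

\section{Proof of Theorem \ref{thm:bundle}}
\label{sec:bundle_proof}

Let $\cD$ consist of all $(S_i,T_i,u_i,v_i)$. It suffices to find a
$(\nu,\beta)$-regular $M$ satisfying \eqref{eq:reduce} with the new values
\[
 N=n,\qquad\gamma=\frac{e^{-2\alpha}}{4d_1d_2},\qquad
 \nu=\frac{e^\alpha n}{d_{\min}},\qquad\beta=\frac85e^{\alpha/2}-1 .
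\]
Indeed, $\nu\ge16\log d$ and $4(1+\beta)\sqrt{\nu\log d}=\frac45N\cdot8\lambda_1$, so
Lemmas~\ref{lem:tail} and~\ref{lem:local} then apply with $B=12c_1\lambda_1/\gamma$.

Identify a cell holding the pair $(j,j')$ with the matrix $e_je_{j'}^T$. Let $G_i$ be the
cell chosen by customer $i$. Given the data, draw independent uniform cells $C_i,C_i'$ of
$S_i\times T_i$ for all $i$. Put
\[
 Z_i=\E[G_i\mid S_i,T_i]-G_i,\qquad X_i=(C_i-C_i')/\sqrt2,\qquad\kappa=e^{-2\alpha}/2 .
\]
Then $n\nabla\cL(\Theta^*)=\sum_iZ_i$. Under any $\Theta\in\Omega$, every cell has
probability at least $e^{-2\alpha}/(k_1k_2)$. The variance of $\Delta$ over the cells is
therefore at least $e^{-2\alpha}$ times its variance under the uniform law, and the
latter equals $\E[\ip{X_i}{\Delta}^2\mid\cD]$. Taylor's formula gives the first half of
\eqref{eq:reduce}.

For the second half, let $\Delta_1$ and $\Delta_2$ be the matrices obtained by replacing
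each entry of $\Delta$ by its row mean and its column mean, and let
$\Delta_3=\Delta-\Delta_1-\Delta_2$. The entries of $\Delta$ sum to zero, so these three
matrices are orthogonal and $\Delta_3$ has zero row and column sums. The cells $C_i$ and
$C_i'$ use the same position of $S_i$ with probability $1/k_1$ and, independently, the
same position of $T_i$ with probability $1/k_2$. Different positions hold independent
uniform indices. Hence
\[
 d_1d_2\,\E\big[\ip{C_i}{\Delta}\ip{C_i'}{\Delta}\big]
 =\frac{\fnorm{\Delta_1}^2}{k_1}+\frac{\fnorm{\Delta_2}^2}{k_2}
 +\frac{\fnorm{\Delta_3}^2}{k_1k_2}\le\frac12\fnorm\Delta^2 .
\]
Since $d_1d_2\,\E\ip{C_i}{\Delta}^2=\fnorm\Delta^2$, we obtain
$\E\ip{X_i}{\Delta}^2\ge\fnorm\Delta^2/(2d_1d_2)$, as required.

It remains to check regularity. Independence, centering and the bounds $\|Z_i\|_2\le2$ and
$\|X_i\|_2\le1$ are clear. Under $\Theta^*$ every cell has probability at most
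$e^\alpha/(k_1k_2)$, so
\[
 \E Z_iZ_i^T\preceq\E G_iG_i^T\preceq e^\alpha\,\E C_iC_i^T,\qquad
 \E X_iX_i^T\preceq\E C_iC_i^T=I/d_1 .
\]
The same holds for the transposes with $d_2$ in place of $d_1$, which gives (iii).
Finally, entries of $\Delta$ differ by at most $3\alpha$, so
$4\kappa|\ip{X_i}{\Delta}|\le3\sqrt2\,\alpha e^{-2\alpha}$. This is at most $\beta$, because
\[
 5\beta e^{2\alpha}\ge(3+4\alpha)(1+2\alpha+2\alpha^2)\ge10\alpha+(3+14\alpha^2)
 \ge22\alpha\ge15\sqrt2\,\alpha .
\]
Thus (ii) holds as well. \qed

\end{document}
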